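# What Adaptive Sampling Is Worth in Gaussian Multi-Sensor Change Detection: A Worst-Case Exchange Rate between Adaptive and Passive Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor watches $p$ correlated Gaussian sensors, with known covariance, for a shift in the mean, and can read only a few of them at each epoch. How many sensors must a passive schedule, which ignores the data, read in order to match the best adaptive rule that reads $m$? We compare worst-case delays over all shifts of a given Mahalanobis size, to first order as the false alarm rate vanishes. For independent sensors the answer is $m$. We show that $O(m^2\log(ep/m))$ passive sensors suffice for every covariance matrix. Our main result is that correlation can force this quadratic cost. For $m\ge3$ and fixed $\eta\in(0,1)$, the worst-case answer is $\Theta(m^2\log p)$ when $\log p\ge m^\eta$, and it is at least of order $m^{2-\eta}\log p$ once $p$ exceeds a power of $m$ that depends on $\eta$. At equal budgets, the largest ratio of passive to adaptive delay is $\Theta(m\log p)$ for $3\le m\le p^{1/4}$, and it tends to $\pi/2$ as $p\to\infty$ for $m=1$. Large ratios require ill-conditioned covariances.

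## Introduction

Limits on power, bandwidth and hardware often prevent a monitoring system from reading all of its sensors at once. The usual remedy is adaptive sampling, in which past readings decide which sensors are read next. This requires a feedback link and, for correlated sensors, a combinatorial search in real time. The alternative is a schedule prepared in advance, perhaps with a larger sensing budget.

Zhang and Hoi (2019) studied this setting under the name Partially Observable Multi-sensor Sequential Change Detection (POMSCD). They identified $\mu_Z'\Sigma_Z^{-1}\mu_Z$ as the reward for reading a set $Z$ when the shift is $\mu$ and the covariance is $\Sigma$. They pointed out that correlation prevents this reward from being a sum over sensors, and proposed a bandit rule that outperformed uniform random sampling in experiments. The question behind that comparison is how much adaptivity is worth against the *best* passive schedule, and how much of its worth comes from correlation.

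We answer this for the first-order worst-case delay over shifts of a given Mahalanobis size. Under this criterion, adaptivity gains nothing for independent sensors. Our contributions are as follows.

(i) For every $\Sigma$, a passive schedule with $O(m^2\log(ep/m))$ sensors per epoch is as fast as any adaptive rule with $m$ (Theorem 1).

(ii) Our main result shows that the quadratic cost can be necessary (Theorem 3 and Corollary 1). For $m\ge3$, the bound in (i) is tight up to a constant depending on $\eta$ when $\log p\ge m^\eta$. It is tight up to a factor $O(m^\eta)$ when $p\ge m^{C_\eta}$.

(iii) At equal budgets, the largest gain in delay is $\Theta(m\log p)$ for $3\le m\le p^{1/4}$, and it tends to $\pi/2$ for $m=1$ (Theorems 2 and 4). If delays are compared shift by shift instead, the supremum of the gain is exactly $p-m+1$ (Theorem 5).

The matrices in our lower bounds are built for the purpose and are ill-conditioned. Theorem 1 shows that a large worst-case gain is impossible otherwise.

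## Related Work

Adaptive sampling rules for multi-sensor monitoring include those of Liu, Mei, and Shi (2015), Zhang and Hoi (2019), and Zhang and Mei (2023). Asymptotic optimality was proved by Xu, Mei, and Moustakides (2021) for independent streams, by Veeravalli, Fellouris, and Moustakides (2024) for finitely many post-change parameters, and by Liu et al. (2026) for correlated functional data. These results identify the best delay when adaptivity is allowed. They do not determine how far a passive schedule must fall behind.

Adaptivity gains in hypothesis testing go back to Chernoff (1959). Naghshvar and Javidi (2013) describe them through optimization problems over divergences, and our Lemma 1 is a standard reduction of this kind. Explicit gains are known for sparse signals in independent noise (Arias-Castro, Candès, and Davenport 2013) and for detecting a correlated subset (Castro, Lugosi, and Savalle 2014). We know of no earlier determination of the worst-case gain over all noise covariances, or of the passive budget that removes it.

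Our upper bounds adapt known tools. These are the rounding arguments of Nemirovski, Roos, and Terlaky (1999) and Nesterov (1998), the analysis of repeated random projections (Gower and Richtárik 2015), and optimal design (Kiefer and Wolfowitz 1960). Logarithmic rounding bounds are known to be tight for unrestricted families of quadratic forms. Such examples do not settle our question, because all $\binom pm$ rewards come from one $p\times p$ matrix and the passive schedule may read larger sets.

The main construction borrows three ideas from other areas: a separate key for each value of each wire, as in garbled circuits (Yao 1986); the unique-neighbor property of expanders (Sipser and Spielman 1996); and three-point tests of linearity (Blum, Luby, and Rubinfeld 1993).

## Problem Formulation

The vectors $X(t)\in\mathbb R^p$ are independent. Their law is $N(0,\Sigma)$ for $t<\tau$ and $N(\mu,\Sigma)$ for $t\ge\tau$. The matrix $\Sigma\succ0$ is known, while $\tau$ and $\mu$ are not. At epoch $t$ a scheme observes the coordinates in a set $Z(t)$. It raises an alarm at a stopping time $T$.

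An *adaptive* scheme with budget $m$ chooses each $m$-set $Z(t)$ from the past, possibly at random. In a *passive* scheme with budget $k$, the $k$-sets $Z(t)$ are independent of the data and of each other. Their laws may depend on $t$ and $\Sigma$, so all deterministic schedules and uniform random sampling are included.

Write
$$\Delta(\mu)=\mu'\Sigma^{-1}\mu,\qquad r_Z(\mu)=\mu_Z'\Sigma_Z^{-1}\mu_Z,\qquad r_m^\star(\mu)=\max_{|Z|\le m}r_Z(\mu).$$
A *design* $\omega$ is a distribution on sets, and $r_\omega=E_{Z\sim\omega}\,r_Z$. Subject to the Average Run Length constraint $E_\infty T\ge\gamma$, we minimize the worst-case Average Detection Delay of Lorden (1971),
$$ADD=\sup_{\Delta(\mu)\ge\delta^2}\ \sup_{\tau\ge1}\ \operatorname{ess\,sup}E_{\tau,\mu}\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big].$$
Here $\delta>0$ is fixed and $\mathcal F_t$ is the observed history. We will see that the optimal delays are inversely proportional to
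$$a_m(\Sigma)=\min_{\mu\ne0}\frac{r_m^\star(\mu)}{\Delta(\mu)},\qquad b_k(\Sigma)=\max_{\omega\text{ on }k\text{-sets}}\ \min_{\mu\ne0}\frac{r_\omega(\mu)}{\Delta(\mu)}.$$
For $m\le k\le p$, define the *gain* and the *matching budget* by
$$\Gamma(p,m,k)=\sup_{\Sigma\succ0}\frac{a_m(\Sigma)}{b_k(\Sigma)},\qquad k^\star(p,m)=\min\{k\ge m:\Gamma(p,m,k)\le1\}.$$
Clearly $a_m\ge b_m>0$ and $b_p=1$. For $\Sigma=I$, the all-ones shift and the uniform design show that $a_m=b_m=m/p$.

With $x=\Sigma^{-1/2}\mu$, we have $\Delta(\mu)=\|x\|^2$ and $r_Z(\mu)=\|P_Zx\|^2$, where $P_Z$ projects orthogonally onto the span of $\{\Sigma^{1/2}e_i:i\in Z\}$. In particular, $r_Z$ increases with $Z$ and is at most $\Delta$. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. The letter $c$ denotes absolute constants in $(0,1]$.

## Our Method

### From Delays to Information Rates

**Lemma 1** *Fix $\Sigma$ and $\delta$. As $\gamma\to\infty$, the optimal $ADD$ is $(2+o(1))\log\gamma/(\rho\delta^2)$. Here $\rho=a_m$ for adaptive schemes with budget $m$, and $\rho=b_k$ for passive schemes with budget $k$.*

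**Proof.** The lower bound follows Lai (1998). Fix a small $\varepsilon>0$ and let $n=\lfloor2(1-\varepsilon)\log\gamma/(\rho\delta^2)\rfloor$. Some $\tau$ with $P_\infty(T\ge\tau)>0$ satisfies $P_\infty(T<\tau+n\mid T\ge\tau)\le n/\gamma$. Otherwise, summing over consecutive windows would give $E_\infty T<\gamma$.

Choose $\mu$ with $\Delta(\mu)=\delta^2$ as follows. In the adaptive case, take $r_m^\star(\mu)=\rho\delta^2$. In the passive case, take $r_\omega(\mu)\le\rho\delta^2$, where $\omega$ averages the laws of $Z(\tau),\dots,Z(\tau+n-1)$.

Condition on $T\ge\tau$ and let sampling continue after the alarm. The log-likelihood ratio of these $n$ epochs is $\frac12\sum_t r_{Z(t)}(\mu)$ plus a post-change martingale of variance at most $n\delta^2$. The first term is at most $n\rho\delta^2/2$ in the adaptive case. In the passive case its mean has this bound and its variance is at most $n\delta^4$. So the log-likelihood ratio is below $(1-\varepsilon/2)\log\gamma$ with probability $1-o(1)$. Changing measure,
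$$P_{\tau,\mu}(T<\tau+n\mid T\ge\tau)\le o(1)+n\gamma^{-\varepsilon/2}\to0 .$$
Hence $ADD\ge(1-o(1))n$.

For the upper bound, repeat a cycle whose main part has $\ell$ epochs. The passive scheme reads a fixed list of $\ell$ sets whose frequencies approach an optimal design. The adaptive scheme first reads every sensor $\lceil\sqrt\ell\rceil$ times and forms the sample mean $\hat\mu$. It then reads an $m$-set maximizing $r_Z(\hat\mu)$ for $\ell$ epochs. Each $\sqrt{r_Z}$ is a seminorm, and the law of $\hat\mu-\mu$ does not depend on $\mu$. Thus both schemes collect total reward at least $(1-o(1))\ell\rho\delta^2$ in the main part, with probability tending to one as $\ell\to\infty$, uniformly over $\Delta(\mu)\ge\delta^2$.

Let $\Lambda$ be twice the maximized log-likelihood ratio of the main part. Given the sets, $\Lambda$ is chi-square with at most $p$ degrees of freedom, and its noncentrality is the total reward. Put
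$$W=\tfrac12(1-\varepsilon)\Lambda-\tfrac p2\log(1/\varepsilon).$$
Then $E_\infty e^W\le1$, so the CUSUM of these variables with threshold $\log\gamma$ has $E_\infty T\ge\gamma$ (Lorden 1971).

Let $y=(1-2\varepsilon)\ell\rho\delta^2/2$. For large $\ell$, a post-change cycle has $W\ge y$ with probability at least $1-\varepsilon$, and always $W\ge-\varepsilon y$. Apply Wald's identity to this two-valued minorant. The expected number of cycles until the alarm is at most $1+(\log\gamma+y)/((1-2\varepsilon)y)$, whatever the history. Let $\gamma\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$. ∎

### A Passive Schedule for Every Covariance

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues among all $m\times m$ principal submatrices of the correlation matrix. Put $\kappa_m=\lambda_+/\lambda_-$.

**Theorem 1** *For every $\Sigma\succ0$ and $m\le k\le p$,*
$$a_m\le b_m\min\Big\{4\log\Big(2\binom pm\Big),\ \frac\pi2\kappa_m\Big\},\qquad b_k\ge1-(1-b_m)^{\lfloor k/m\rfloor}\ge\frac{k\,b_m}{4m}.$$
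*Consequently $\Gamma(p,m,k)\le32\,m^2\log(ep/m)/k$.*

**Proof.** Rescaling the sensors changes neither rate, so assume unit variances. By the minimax theorem there is $Y\succeq0$ such that $\operatorname{tr}(\Sigma^{-1}Y)=1$ and $\operatorname{tr}(\Sigma_Z^{-1}Y_Z)\le b_m$ for all $m$-sets $Z$.

Let $\xi\sim N(0,Y)$. Each $r_Z(\xi)$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most $b_m$. By convexity, $E\exp(r_Z(\xi)/(4b_m))\le\sqrt2$. Jensen's inequality gives
$$a_m=a_mE\Delta(\xi)\le E\max_Zr_Z(\xi)\le4b_m\log\Big(\sqrt2\binom pm\Big).$$

Next let $\mu_i=\sqrt{Y_{ii}}\operatorname{sign}(\xi_i)$. The arcsine formula and the Schur product theorem give $E\mu\mu'\succeq(2/\pi)Y$ (Nesterov 1998), so $E\Delta(\mu)\ge2/\pi$. Also $r_Z(\mu)\le\operatorname{tr}(Y_Z)/\lambda_-\le\kappa_mb_m$. Hence $a_m\le(\pi/2)\kappa_mb_m$.

For the larger budget, draw $j=\lfloor k/m\rfloor$ independent sets $Z_1,\dots,Z_j$ from a design attaining $b_m$. Read a $k$-set $S$ containing their union. For any $x$, the vector $x_j=(I-P_{Z_j})\cdots(I-P_{Z_1})x$ satisfies $E\|x_j\|^2\le(1-b_m)^j\|x\|^2$. Since $x-x_j$ lies in the range of $P_S$, we have $\|(I-P_S)x\|\le\|x_j\|$. Therefore
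$$b_k\ge1-(1-b_m)^j\ge\frac{jb_m}{1+jb_m}.$$
Finally, $\operatorname{tr}P_Z=m$ implies $b_m\le m/p$, so $jb_m\le1$, and $j\ge k/(2m)$. The bound on $\Gamma$ follows from $\log(2\binom pm)\le2m\log(ep/m)$. ∎

This argument loses a factor $m\log(ep/m)$ in rounding, and then spends $m$ new sensors on each extra draw. The rest of this section shows that both losses can occur in the same system.

### Hiding a Signal behind Common Noise

Consider $q$ sensors carrying a $D$-dimensional signal with loadings $G$, together with very strong common noise with loadings $B$. A linear combination $v$ of the sensors is useful only if it cancels the common noise, that is, if $B'v=0$. The next lemma turns such a system into a lower bound. Condition (P) limits what a passive schedule sees, and condition (A) ensures that an adaptive rule sees every relevant shift.

**Lemma 2** *Let $m\le k$. Let $B$ have $q$ rows, let $G\in\mathbb R^{q\times D}$, and let $\varphi:\mathbb R^q\to\mathbb R^D$ be linear with $\varphi(Gg)=g$ for all $g$. Suppose that, for some $w,A>0$:*

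*(P) For every $S$ with $|S|\le k$, the space $W_S=\{G'v:B'v=0,\ \operatorname{supp}v\subseteq S\}$ has dimension at most $|S|/w$.*

*(A) There is a finite set $\mathcal V$ of $m$-sparse vectors in $\ker B'$ such that the inequalities $|v'\mu|\le\|G'v\|$, $v\in\mathcal V$, imply $\|\varphi(\mu)\|\le A$.*

*Then for all integers $R>k$ and $p\ge Rq$,*
$$\Gamma(p,m,k)\ge\Big(1-\frac kR\Big)\frac{wD}{A^2k}.$$

**Proof.** Fix $\varepsilon>0$. Let $\Sigma_0=KBB'+GG'+\theta I$ with $K,\theta>0$, and let $r_Z^0$ denote its rewards.

*Choice of $\theta$.* Suppose $\max_{|Z|\le m}r_Z^0(\mu)\le1$. By Cauchy–Schwarz, $|v'\mu|\le\|G'v\|+\sqrt\theta\|v\|$ for $v\in\mathcal V$. The distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation (Hoffman 1952). So $\mu$ is within $O(\sqrt\theta)$ of the polyhedron in (A), uniformly in $\mu$ and $K$. By homogeneity, we can fix $\theta$ so that for all $\mu$ and $K$,
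$$\|\varphi(\mu)\|^2\le(1+\varepsilon)A^2\max_{|Z|\le m}r_Z^0(\mu).\tag{1}$$

*Choice of $K$.* Let $B_S$ and $G_S$ consist of the rows in $S$, and put $M=G_S'(\Sigma_0)_S^{-1}G_S$. We have $M\preceq I$ because $(\Sigma_0)_S\succeq G_SG_S'$. If $y\perp W_S$, then $G_Sy\perp\ker B_S'$, so $G_Sy=B_S\xi$ for some $\xi$. It follows that $y'My\le\|\xi\|^2/K$. Hence $\operatorname{tr}M\le\dim W_S+o(1)$ as $K\to\infty$. By (P), we can fix $K$ so that for $g\sim N(0,I_D)$,
$$E\,r_S^0(Gg)\le(1+\varepsilon)|S|/w\qquad\text{for all }|S|\le k.\tag{2}$$

*The full system.* Take $R$ copies of the $q$ sensors and $p-Rq$ extra sensors. Let $\mu^1,\dots,\mu^R$ be the parts of a shift on the copies, and let $\bar\mu$ be their average. Put $\Sigma_*=\operatorname{diag}(I_R\otimes\Sigma_0,I)$. For $t>0$, define $\Sigma$ by
$$\mu'\Sigma^{-1}\mu=\mu'\Sigma_*^{-1}\mu+t\|\varphi(\bar\mu)\|^2.$$
Then $\Sigma\preceq\Sigma_*$. With $\Pi=\mathbf 1\mathbf 1'/R$, the block of $\Sigma$ on the copies is
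$$(I-\Pi)\otimes\Sigma_0+\Pi\otimes(\Sigma_0^{-1}+t\varphi'\varphi/R)^{-1}.$$
A $k$-set $S$ meets at most $k$ copies, and the corresponding principal submatrix of $I-\Pi$ is at least $(1-k/R)I$. Therefore
$$(1-k/R)(\Sigma_*)_S\preceq\Sigma_S.\tag{3}$$

Apply (1) in each copy. By $\Sigma\preceq\Sigma_*$ and convexity, $\|\varphi(\bar\mu)\|^2\le(1+\varepsilon)A^2r_m^\star(\mu)$. Also $r_m^\star(\mu)\ge\max_i\mu_i^2/(\Sigma_*)_{ii}$, so $\mu'\Sigma_*^{-1}\mu\le C_1r_m^\star(\mu)$ with $C_1$ independent of $t$. Thus
$$a_m\ge\frac1{C_1+(1+\varepsilon)A^2t}.$$
The random shift $\mu=(Gg,\dots,Gg,0)$ has $E\Delta(\mu)\ge tD$. Averaging the reward of any design over this shift, and using (2) and (3), gives
$$b_k\le\frac{(1+\varepsilon)k}{(1-k/R)\,w\,tD}.$$
Divide, let $t\to\infty$, and then let $\varepsilon\to0$. ∎

Both constructions below use the same finite set of signal directions.

**Lemma 3** *For integers $n,d\ge1$ there is $U\subset\mathbb R^d$ with $|U|\le n12^d$ that contains the standard basis and is closed under setting coordinates to zero. Moreover, for every $y\in\mathbb R^{nd}$, some $z\in U^n$ has $y'z\ge\frac78n\|y\|$ and $\|z\|\le2n$.*

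**Proof.** Take a $\frac12$-net of the unit sphere with at most $5^d$ points, and add the basis vectors. Multiply by $1,\dots,n$, and set coordinates to zero in all possible ways. This gives at most $n2^d(5^d+d)\le n12^d$ points.

Let $y=(y_1,\dots,y_n)$ be a unit vector. Choose net points $u_j$ with $u_j'y_j\ge\frac78\|y_j\|$, and put $z_j=\lceil n\|y_j\|\rceil u_j$. Then $y'z\ge\frac78n$ and $\|z\|\le n+\sqrt n$. ∎

### The Gain at Equal Budgets

**Theorem 2** *If $3\le m\le p^{1/4}$, then $\Gamma(p,m,m)=\Theta(m\log p)$, with absolute constants.*

**Proof.** Theorem 1 gives the upper bound. Since $\Gamma(p,m,m)\ge1$, we may assume that $p$ is large. Let $d$ be the largest integer with $4m^312^d\le p$, so that $d\ge c\log p$. Take $U$ from Lemma 3 with $n=m$.

Work in $\mathbb R^m\oplus(\mathbb R^d)^m$. For $j\in[m]$, $s\in\{0,1\}$ and $u\in U$, create a sensor whose vector has $se_j$ in the first summand, $u$ in the $j$th block of the second, and zeros elsewhere. Let $N$ be the matrix with these $q\le2m^212^d$ vectors as rows.

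The subspace $W_0=\mathbb R\mathbf 1\oplus(\mathbb R^d)^m$ has codimension $m-1$. For $z\in U^m$, let $V_z$ be the span of the $m$ sensors $(j,1,z_j)$. It meets $W_0$ transversally, in the line through $(\mathbf 1,z)$.

Every unit vector $y=(y_0\mathbf 1/\sqrt m,\,y_1)$ in $W_0$ has absolute cosine at least $1/4$ with one of these lines. To see this, assume $y_0\ge0$. If $y_0^2\ge1/2$, take $z=0$. Otherwise Lemma 3 gives a $z$ with inner product at least $7m/(8\sqrt2)$ and $\|(\mathbf 1,z)\|\le\sqrt5\,m$.

Perturb $W_0$ to a subspace $W$ of the same dimension that is in general position relative to the span of every set of sensors. Then $W$ meets the span of $m$ sensors in dimension at most one, and the span of fewer sensors only in zero. By transversality and compactness, a small enough perturbation leaves every unit vector of $W$ with absolute cosine at least $1/5$ with some line $W\cap V_z$.

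Let the columns of $O$ be an orthonormal basis of $W$. Let $\psi(\mu)$ list the values of $\mu$ at the sensors whose vectors form the standard basis. Put
$$G=NO,\qquad B=N(I-OO'),\qquad\varphi=O'\psi,\qquad D=md+1.$$
Then $\varphi(Gg)=g$. The space $W_S$ is isomorphic to the intersection of $W$ with the span of $S$, so (P) holds with $k=w=m$.

For (A), each nonzero sensor vector is the sum of a sensor vector with smaller support and a multiple of a basis vector. Put these 3-sparse relations in $\mathcal V$, together with the indicators of the sensors whose vector is zero. All of them satisfy $N'v=0$, so the inequalities in (A) force $\mu=N\psi(\mu)$ by induction on the support. For each $z$, also include an $m$-sparse $v$ such that $N'v$ is a unit vector in $W\cap V_z$. Then $|(N'v)'\psi(\mu)|\le1$ for each of these, and hence $\|\varphi(\mu)\|\le5$.

Lemma 2 with $R=2m$ gives $\Gamma(p,m,m)\ge md/50$. ∎

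### A Quadratic Saving in Sensors

The last example is fragile. After $m-1$ sensors have been spent on the common noise, each further sensor can reveal a new signal dimension. For a quadratic saving, *every* dimension must cost about $m$ sensors, although exponentially many directions remain available at cost $m$ each.

We arrange this with a layered network of gates. There is one sensor for each state of each gate, and the noise cancels when the chosen sensors describe a consistent evaluation of the network. The gates use the following encoder.

**Lemma 4** *Let $F,k\ge1$, $H=8F$ and $Q\ge1024k^2$ be integers. There is a map $h=(h_1,\dots,h_H):[Q]^F\to[Q]^H$ with the following property. Every set of at most $k$ points of $[Q]^F$ can be ordered so that each point $x$ has at least $H/2$ private positions. A position $i$ is private for $x$ if $h_i(x)\ne h_i(\tilde x)$ for all later points $\tilde x$.*

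**Proof.** Choose all values independently and uniformly. For a fixed set of $s\le k$ points, expose its $sH$ values in turn. Each repeats an earlier value in the same position with conditional probability at most $k/Q$. The probability of at least $sH/4$ repeats is therefore at most $2^{8Fs}(k/Q)^{2Fs}$.

There are at most $Q^{Fs}$ such sets, and $\sum_{s\ge1}(256k^2/Q)^{Fs}<1$. So for some $h$, every such set has fewer than $sH/4$ repeats. Fewer than $sH/2$ of its values are then shared with another point in the same position. Hence some point has at least $H/2$ unshared values. Put that point first and repeat on the remaining points. ∎

**Theorem 3** *Let $L\ge1$ be an integer, let $3\le m\le k$, and suppose $p\ge(32k)^{4m^{1/L}}$. Then*
$$\Gamma(p,m,k)\ \ge\ c\,64^{-L}\,\frac{m^2\log p}{k}.$$

**Proof.** *Parameters.* Let $\beta=(m/6)^{1/L}/8$. If $\beta\ge1$, take fan-in $F=\lfloor\beta\rfloor$ and depth $J=L$. Otherwise take $F=1$ and $J=0$. In both cases $F\le m^{1/L}$ and
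$$(4F^2)^J\ge\beta^{2L}=\frac{m^2}{36\cdot64^L}.\tag{4}$$
Put
$$H=8F,\qquad Q=\lfloor p^{1/(2F)}\rfloor,\qquad n=F^J,\qquad d=\lfloor F\log Q/5\rfloor,\qquad D=nd.$$
The hypothesis gives $Q\ge1024k^2$, and it follows that $d\ge(\log p)/40$. We also have $n\le m\le Q^{1/2}$ and $12^d\le Q^{F/2}$. Hence there is a surjection $\sigma:[Q]^F\to U$ onto the set of Lemma 3. Take $h$ from Lemma 4.

*The network.* Layer $j\in\{0,\dots,J\}$ has a gate $(u;\alpha)$ for each pair of words $u\in[H]^j$ and $\alpha\in[F]^{J-j}$. The gates with the same $u$ form *group $u$*. Layer $0$ is a single group, consisting of the $n$ *input gates*.

Each gate has a state $x\in[Q]^F$. For $j<J$ and $i\in[H]$, a wire joins gate $(u;f\alpha)$ to gate $(ui;\alpha)$, where $f\in[F]$. This wire carries the symbol $h_i(x)$ from the first gate, and that symbol is coordinate $f$ of the second gate's state. The states of the input gates thus determine all other states.

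If $J=0$ there is one gate. Otherwise there are $F^J(1+8+\dots+8^J)\le2(8F)^J$. In both cases there are at most $m/3$ gates.

*The sensors.* There is one sensor $(g,x)$ for every gate $g$ and state $x$. Thus $q\le mQ^F/3$ and $2kq\le Q^{2F}\le p$.

The matrix $B$ has one column for each wire and each symbol $s\in[Q]$. For a wire from output $i$ of gate $g$ to coordinate $f$ of gate $g^+$, its entries are $0,\pm1$, chosen so that the corresponding equation of $B'v=0$ is
$$\sum_{x:\,h_i(x)=s}v(g,x)=\sum_{y:\,y_f=s}v(g^+,y).\tag{5}$$
If there are no wires, take $B=0$. For an input gate $g$, the row $(g,x)$ of $G$ has $\sigma(x)$ in the block of $\mathbb R^D=(\mathbb R^d)^n$ belonging to $g$. All other entries of $G$ are zero.

*Condition (A).* For $z\in U^n$, give each input gate $g$ a state that $\sigma$ maps to $z_g$, and evaluate the network. Let $v(z)$ be the indicator of the resulting gate–state pairs. It has at most $m/3$ nonzero entries, it satisfies (5), and $G'v(z)=z$.

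Each standard basis vector $e_i$ of $\mathbb R^D$ lies in $U^n$. Define $\varphi(\mu)_i=v(e_i)'\mu$, so that $\varphi G$ is the identity. Let $z^{(i)}\in U^n$ keep the first $i$ coordinates of $z$ and set the others to zero. Let $\mathcal V$ consist of all $v(z)$ and all vectors
$$v(z^{(i)})-v(z^{(i-1)})-z_i\,v(e_i).\tag{6}$$
These are $m$-sparse and lie in $\ker B'$. The vectors (6) and $v(0)$ also lie in $\ker G'$.

A shift satisfying the inequalities in (A) is therefore orthogonal to (6) and to $v(0)$. Telescoping gives $v(z)'\mu=z'\varphi(\mu)$. Hence $|z'\varphi(\mu)|\le\|z\|$ for every $z\in U^n$, and Lemma 3 gives $\|\varphi(\mu)\|\le16/7$. So (A) holds with $A=3$.

*Condition (P).* Fix $S$ with $|S|\le k$. Let $V$ be the space of solutions of (5) supported in $S$. Let $\rho(u)$ be the dimension of the restriction of $V$ to the sensors of group $u$. We claim that for every word $u$ of length less than $J$,
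$$\sum_{i\in[H]}\rho(ui)\ \ge\ \frac H2\,\rho(u).\tag{7}$$

Order the sensors of $S$ in group $u$ gate by gate, using the order of Lemma 4 within each gate. The *leader* of a vector is its first nonzero entry among these sensors. Gaussian elimination gives $\rho(u)$ vectors of $V$ with distinct leaders.

Fix $i\in[H]$, and keep those vectors whose leader has $i$ as a private position. Any nontrivial combination $v$ of them has one of their leaders, say $(g,x)$, as its own leader. Consider (5) for output $i$ of $g$ and the symbol $s=h_i(x)$. Earlier states of $g$ have coefficient zero, and later states in $S$ produce other symbols. So the left side equals $v(g,x)\ne0$. The right side is then nonzero too, which means that $v$ does not vanish on group $ui$.

The kept vectors therefore have linearly independent restrictions to group $ui$, and their number is at most $\rho(ui)$. Each of the $\rho(u)$ vectors is kept for at least $H/2$ values of $i$. This proves (7).

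The vector $G'v$ depends only on the input group, so $\dim W_S\le\rho(\emptyset)$. Groups are disjoint, and $\rho(u)$ is at most the number of sensors of $S$ in group $u$. Iterating (7),
$$|S|\ \ge\sum_{u\in[H]^J}\rho(u)\ \ge\ (4F)^J\dim W_S.$$
So (P) holds with $w=(4F)^J$.

Lemma 2 with $R=2k$ now gives $\Gamma(p,m,k)\ge(4F^2)^Jd/(18k)$. The theorem follows from (4) and $d\ge(\log p)/40$. ∎

**Corollary 1** *For all $m\le p$, we have $k^\star(p,m)\le\lceil32m^2\log(ep/m)\rceil$. For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, for $3\le m\le p$:*

*(i) if $\log p\ge m^\eta$, then $k^\star(p,m)\ge c_\eta\,m^2\log p$;*

*(ii) if $p\ge m^{C_\eta}$, then $k^\star(p,m)\ge c\,m^{2-\eta}\log p$.*

**Proof.** The upper bound follows from Theorem 1 and $k^\star\le p$. For the lower bounds, suppose that
$$p\ge(32m^2\log p)^{4m^{1/L}}.\tag{8}$$
Then $k^\star\ge c\,64^{-L}m^2\log p$. Otherwise Theorem 3 would apply with $k=k^\star$ and give $\Gamma(p,m,k^\star)>1$.

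For (i), take $L=\lceil2/\eta\rceil$. Then $m^{1/L}\le\sqrt{\log p}$ and $m\le(\log p)^{1/\eta}$, so (8) holds for $p$ above a threshold depending only on $\eta$. Smaller $p$ are covered by decreasing $c_\eta$.

For (ii), take $L=\lceil\eta\log m/\log64\rceil$. Then $m^{1/L}\le64^{1/\eta}$, so (8) holds if $C_\eta$ is large. Finally, $64^L\le64m^\eta$. ∎

### One or Two Adaptive Sensors

The preceding constructions use three sensors to test a linear relation, so smaller budgets need separate examples. For $m=1$ we use the classical extremal example for the constant $\pi/2$ (see Alon and Naor 2006). For $m=2$ we average the gradient of a Lipschitz function, as in Godefroy and Kalton (2003).

**Theorem 4** *(i) $\Gamma(p,1,1)\le\pi/2$, and $\Gamma(p,1,1)\to\pi/2$ as $p\to\infty$. Moreover $k^\star(p,1)\le2$, with equality for large $p$.*

*(ii) For large $p$, both $\Gamma(p,2,2)$ and $k^\star(p,2)$ are at least $c\log p/\log\log p$ and at most $O(\log p)$.*

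**Proof.** (i) Since $\kappa_1=1$, Theorem 1 gives $a_1\le(\pi/2)b_1$. For $p\ge3$ it also gives $b_2\ge(2-b_1)b_1\ge\frac53b_1\ge a_1$. Thus $k^\star(p,1)\le2$.

For the lower bound, take $B=0$ and let the rows of $G$ be $q$ independent uniform unit vectors in $\mathbb R^D$. Put $\varphi=(G'G)^{-1}G'$, $w=1$, and let $\mathcal V$ be the standard basis. The inequalities in (A) say that $|\mu_i|\le1$.

As $q\to\infty$, almost surely $G'G/q\to I/D$. By the uniform law of large numbers, $\max_{|\mu_i|\le1}\|G'\mu\|/q\to E|u_1|$, where $u$ is uniform on the sphere. We may therefore take $A$ arbitrarily close to $DE|u_1|$. Since $D(E|u_1|)^2\to2/\pi$ as $D\to\infty$, Lemma 2 with large $D$ and $R$ proves the limit.

(ii) Theorem 1 gives the upper bounds. Split each facet of $[-1,1]^D$ into cubes of side $2/D$, and let the $q=2D^D$ centers be the rows of $G$. Take $B=0$ and $w=1$, and let $\mathcal V$ contain all differences of two sensor indicators. Let $\varphi(\mu)_i$ be half the difference between the averages of $\mu$ on the facets $x_i=1$ and $x_i=-1$. Then $\varphi G$ is the identity.

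The inequalities in (A) say that $\mu$ is 1-Lipschitz, so it extends to a 1-Lipschitz function $f$ on the cube. Each point of a facet is within $D^{-1/2}$ of its cell's center. Hence $\varphi(\mu)_i$ is within $D^{-1/2}$ of the mean of $\partial_if$ over the cube. The mean gradient has norm at most one, so $\|\varphi(\mu)\|\le2$.

Lemma 2 gives $\Gamma(p,2,k)\ge D/(8k)$ whenever $p\ge4kD^D$. Taking $D=\lfloor\log p/(2\log\log p)\rfloor$ gives both lower bounds. ∎

### Comparing Delays Shift by Shift

One can also ask a single design to compete with adaptive sampling at every shift. The proof of Lemma 1, applied to one shift, shows that the first-order ratio of delays is then $r_m^\star(\mu)/r_\omega(\mu)$. Define
$$g_m(\Sigma)=\min_{\omega\text{ on }m\text{-sets}}\ \sup_{\mu\ne0}\frac{r_m^\star(\mu)}{r_\omega(\mu)}.$$

**Theorem 5** *For all $1\le m\le p$, $\ \min_\Sigma g_m(\Sigma)=p/m$ and $\sup_\Sigma g_m(\Sigma)=p-m+1$.*

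**Proof.** Write $M=E_{Z\sim\omega}P_Z$. The design $\omega$ achieves ratio $g$ exactly when $P_Z\preceq gM$ for all $m$-sets $Z$. In that case $\operatorname{tr}(M^{-1}P_Z)\le mg$, and averaging over $\omega$ gives $g\ge p/m$. The uniform design attains this for $\Sigma=I$.

Now let $\omega$ maximize $\log\det M$. The first-order condition is $\operatorname{tr}(M^{-1}P_Z)\le p$ for all $Z$. Since $M\preceq I$, each of the $m$ nonzero eigenvalues of $P_ZM^{-1}P_Z$ is at least one. The largest is therefore at most $p-m+1$, which gives $P_Z\preceq(p-m+1)M$.

For sharpness, let $B$ be a $p\times(m-1)$ Vandermonde matrix with distinct nodes, and put $\Sigma=KBB'+I$. As $K\to\infty$, $r_Z(\mu)\to(v_Z'\mu)^2$, where $v_Z$ is a unit vector in $\ker B'$ supported on $Z$. These vectors span $\ker B'$, which has dimension $p-m+1$.

Take a subsequence along which optimal designs and their ratios converge, say to $\omega$ and $g$. Then $v_Zv_Z'\preceq gM_\infty$ for all $Z$, where $M_\infty=E_\omega v_Zv_Z'$. Thus $M_\infty$ has rank $p-m+1$ and $v_Z'M_\infty^+v_Z\le g$. Averaging over $\omega$ gives $g\ge p-m+1$. ∎

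## Case Study

The two comparisons can be carried out by hand in the larger simulation setting of Zhang and Hoi (2019), where $p=100$, $m=5$ and $\Sigma=(I+\mathbf 1\mathbf 1')/2$. Here
$$r_Z(\mu)=2\Big(\sum_{i\in Z}\mu_i^2-\frac16\Big(\sum_{i\in Z}\mu_i\Big)^2\Big).$$
By symmetry and concavity, the uniform design attains $b_5$. Its ratio $r_\omega/\Delta$ is $101/120$ on constant shifts. Since the trace of $E_\omega P_Z$ is $5$, the ratio on shifts summing to zero is $b_5=(5-101/120)/99\approx0.0420$.

A shift with fifty entries $1$ and fifty entries $-1$ has $r_5^\star=29/3$ and $\Delta=200$. Hence $a_5/b_5<1.16$. In this system, no adaptive rule improves the first-order worst-case delay of uniform sampling by a factor of $1.16$.

Their second change pattern has only sixteen nonzero entries, with alternating signs. For it, $r_5^\star/r_\omega\approx7.2$. Large gains on such patterns are thus compatible with a small gain in the worst case.

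## Conclusions

For Gaussian sensors with known covariance, we measured adaptive sampling by its first-order worst-case delay over shifts of a given Mahalanobis size. One adaptive sensor is never worth more than two passive ones. With $m\ge3$ and $\log p\ge m^\eta$, correlation can make $m$ adaptive sensors worth $\Theta(m^2\log p)$ passive ones, and no covariance makes them worth more.

Three gaps remain. For $m=2$, our bounds differ by a factor $\log\log p$. For $p\ge m^{C_\eta}$ polynomial in $m$, the bounds on the matching budget differ by a factor $m^\eta$. For smaller $p$, we have not determined the matching budget.
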